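# Attitude Estimation from One Vector and One Gyro Axis: Necessary and Sufficient Conditions for Regular Motions and Limits on Observer Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known necessary and sufficient condition for attitude estimation from one vector measurement assumes a three-axis gyro. We study how far this assumption can be weakened when the unmeasured rates are only known to be bounded. Without a gyro no motion is distinguishable, and with two axes some motion always fails. Nevertheless, for every smooth nonconstant reference, one axis suffices on a nonempty open set of smooth motions. The information comes from the moments at which the measured vector crosses the plane normal to the gyro axis, and each crossing carries an index $\lambda$. For *regular* motions, a class that is open and dense among smooth motions if the reference never stops, we give a necessary and sufficient condition for distinguishability in terms of these indices. We then prove two limits near any regular distinguishable motion. First, under vector noise of amplitude $\varepsilon$ and a known rate bound, the local minimax error at the final time has exact order $\varepsilon^{\min\{1,(1+\lambda)/2\}}$, where $\lambda$ is the last index. Second, no smooth finite-dimensional observer recovers the attitude of all nearby motions, either at the final time or asymptotically if the body and the reference then stay at rest.

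## I. Introduction

The attitude of a rigid body is usually estimated from two kinds of sensors. A direction sensor, such as a magnetometer, reports in the body frame a vector whose inertial value is known. A triad of gyros reports the angular velocity. Two non-collinear vectors fix the attitude algebraically [1], and the gyros then serve to filter noise [2]. A single vector leaves one angle unknown. The gyros then become essential, because they allow measurements taken at different times to be compared.

Observers for a single vector are available when the reference varies persistently [3], [4]. Yi, Wang and Manchester [5] removed the persistence. They proved that the attitude is distinguishable exactly when the reference takes non-collinear values at two moments. Given a bound on these moments, they also built an almost globally convergent observer.

That excitation condition cannot be weakened, so it is natural to ask whether the sensors can. Recent work replaces the vector by scalar measurements and keeps the three gyro axes [6], [7]. Methods that dispense with gyros rely on Euler's equation [8]–[10] or on assumptions about the type of rotation [11].

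In this note we ask how many gyro axes the results of [5] need when no such model is available. The missing rates are then unknown inputs, for which local rank tests exist [12], [13]. With one axis the local answer is negative: on any interval where the measured vector is never perpendicular to the gyro axis, a one-parameter family of motions reproduces the data. The answer over a longer interval is different. Our contributions are as follows.

- **C1.** For regular smooth motions, compared with all motions of bounded angular velocity, we give a necessary and sufficient condition for distinguishability with one gyro axis. For every smooth nonconstant reference it holds on a nonempty open set of motions. One axis is the minimum, and three are needed for a guarantee that covers all motions.
- **C2.** Near a regular motion whose final attitude is determined, we find the exact order of the minimax error under bounded noise and a known rate bound. The dependence on the noise can be Hölder with an arbitrarily small exponent.
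- **C3.** We show that the second conclusion of [5] fails with one axis. Near a regular distinguishable motion that ends at rest, no smooth observer of finite order converges for all motions.

The main tool is a scalar Riccati equation for the unknown angle, whose leading coefficient vanishes at isolated moments. The local theory of such singular points is classical [14], and they have been studied in control as obstacles to output tracking [15], [16]. Here they are the source of the information. We also use the set-membership principle of optimal estimation [17], and a rank argument of the kind used in [18] to bound information transfer. To our knowledge, C1–C3 are new.

*Notation.* We write $x_\times$ for the matrix with $x_\times v=x\times v$, and $\mathrm{vex}(x_\times)=x$. The Euclidean and Frobenius norms are $|\cdot|$ and $\|\cdot\|$. Smooth means $C^\infty$, and spaces of smooth curves carry the $C^\infty$ topology. The relation $A\asymp B$ means $cB\le A\le CB$ for positive constants $c,C$, which may change from line to line.

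Section II formulates the problem, and Section III gives the distinguishability condition. Section IV proves the two limits. Sections V–VII contain discussions, examples and conclusions.

## II. Problem Formulation

Fix a known smooth reference $g:[0,T]\to\mathbb S^2$ and a body-fixed gyro axis $e\in\mathbb S^2$. A *motion* is a Lipschitz curve $R:[0,T]\to SO(3)$, that is, a solution of
$$\dot R=R\omega_\times \tag{1}$$
with $\omega\in L^\infty$. The measured outputs are
$$y=R^\top g,\qquad m=e^\top\omega. \tag{2}$$

**Definition 1** (*Distinguishability*). A motion $R$ is *determined at* $t$ if every motion $\bar R$ with the same outputs on $[0,T]$ satisfies $\bar R(t)=R(t)$. It is *distinguishable* if it is determined at every $t\in[0,T]$.

With three gyro axes, determination at one moment implies determination at all moments, and this is the notion used in [5]. With one axis the implication fails. Only the true motion will be assumed smooth. The competitor $\bar R$ is any motion.

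Let $a=Re$ be the gyro axis in the inertial frame, and set
$$p=a^\top g=e^\top y,\qquad q=a^\top\dot g,\qquad r=a^\top(g\times\dot g). \tag{3}$$

**Definition 2** (*Crossings*). For a smooth motion, a *crossing* is a zero $t_k$ of $p$. If the zero is simple, its *index* is
$$\lambda_k=q(t_k)/\dot p(t_k). \tag{4}$$
The crossing is *locking* if $|\lambda_k|<1$, *neutral* if $\lambda_k>1$, and *branching* if $\lambda_k\le-1$.

Since $\dot p=q+\dot a^\top g$, the index is the share of the crossing speed that is due to the reference.

**Definition 3** (*Regularity*). A smooth motion is *regular* if the following hold.

- **A1.** The crossings $t_1<\dots<t_N$, with $N\ge0$, are simple and lie in $(0,T)$.
- **A2.** No index equals $0$ or $1$.
- **A3.** Whenever $\lambda_k<1$ and $\lambda_{k+1}<1$, the linear equation
$$p\dot u=qu-r \tag{5}$$
has no solution that is smooth on the closed interval $[t_k,t_{k+1}]$.

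We denote the components of $[0,T]\setminus\{t_1,\dots,t_N\}$ by $I_0,\dots,I_N$, from left to right. Cutting $[0,T]$ at the branching crossings only, we obtain closed intervals called *segments*.

## III. Necessary and Sufficient Conditions with One Gyro Axis

Write a competitor as $\bar R=ER$, and put $\Xi=\mathrm{vex}(E^\top\dot E)$. Then
$$\bar y-y=R^\top(E^\top g-g),\qquad \bar\omega-\omega=R^\top\Xi. \tag{6}$$
Thus $\bar y=y$ if and only if $E=\exp(\theta g_\times)$ for a Lipschitz function $\theta:[0,T]\to\mathbb R/2\pi\mathbb Z$. In that case the axis–angle kinematics [19] give
$$\Xi=\dot\theta\,g+\sin\theta\,\dot g-(1-\cos\theta)\,g\times\dot g, \tag{7}$$
$$\bar m-m=p\dot\theta+q\sin\theta-r(1-\cos\theta). \tag{8}$$

We call a Lipschitz $\theta$ an *ambiguity* if the right side of (8) vanishes almost everywhere. The motion is determined at $t$ exactly when all ambiguities vanish at $t$.

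On each $I_k$ the equation for $\theta$ is nonsingular. A solution is therefore either *null*, meaning $\theta\equiv0$, or nowhere zero. The substitution $u=\cot(\theta/2)$ identifies the non-null solutions with the solutions of (5). It remains to see which solutions can be joined at a crossing.

**Lemma 1.** Assume A1 and A2. If $\lambda_k<1$, then (5) has exactly one solution $u_k$ that is smooth on $I_{k-1}\cup\{t_k\}\cup I_k$. Call $\theta$ *pinned* on one side of $t_k$ if $u=u_k$ there. Solutions on the two sides of $t_k$ join to a function that is Lipschitz near $t_k$ if and only if:

1. at a locking crossing, both are null or both are pinned;
2. at a neutral crossing, both are null or neither is null;
3. at a branching crossing, both are pinned or neither is pinned.

In cases 1 and 2, non-null solutions join at a value $\theta(t_k)\ne0$.

*Proof.* Put $s=t-t_k$ and $\lambda=\lambda_k$. Since the zero is simple, $q/p=\lambda/s+\psi(s)$ with $\psi$ smooth. On either side of $t_k$, the solutions of $p\dot h=qh$ are the multiples of
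$$h=|s|^\lambda H(s),\qquad H(s)=\exp\int_0^s\psi. \tag{9}$$
With $u=Hv$, equation (5) becomes
$$s\dot v=\lambda v-\varphi, \tag{10}$$
where $\varphi=sr/(pH)$ is smooth.

Suppose $\lambda<1$. Integration by parts shows that
$$u_k=H(s)\left(\frac{\varphi(0)}{\lambda}-\int_0^1\frac{\varphi(\sigma s)-\varphi(0)}{\sigma^{1+\lambda}}\,d\sigma\right) \tag{11}$$
solves (5), and it is smooth. Any other solution on one side is $u=u_k+ch$ with $c\ne0$, which is not smooth up to $s=0$.

For such a solution, $|\dot u|\asymp|s|^{\lambda-1}$ near $s=0$. Moreover, $u$ is bounded if $\lambda>0$, and $|u|\asymp|s|^\lambda$ if $\lambda<0$. In both cases
$$|\dot\theta|=\frac{2|\dot u|}{1+u^2}\asymp|s|^{|\lambda|-1}. \tag{12}$$
At a locking crossing this is unbounded, so only null and pinned solutions remain. At a branching crossing it is bounded, and $\theta\to0$ because $|u|\to\infty$. A pinned solution has a nonzero limit, since $u_k(t_k)$ is finite. This proves cases 1 and 3.

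Suppose $\lambda>1$. Differentiating (10) gives $s\ddot v=(\lambda-1)\dot v-\dot\varphi$. For a fixed small $s_0>0$ and $0<|s|<s_0$, it follows that
$$|\dot v|\le C|s|^{\lambda-1}\Big(1+\int_{|s|}^{s_0}\sigma^{-\lambda}d\sigma\Big)\le C.$$
Every solution of (5) is therefore Lipschitz up to $t_k$. By (10), all have the same finite limit $\varphi(0)/\lambda$. This proves case 2. $\square$

**Proposition 1.** Let $R$ be regular, and let $t$ be any moment other than a branching crossing. Then $R$ is determined at $t$ if and only if the segment containing $t$ contains two consecutive crossings that are both locking. In particular, $R$ is distinguishable if and only if every segment contains such a pair.

*Proof.* Suppose that $t_k$ and $t_{k+1}$ are locking, and let $\theta$ be an ambiguity. If $\theta$ were non-null on $I_k$, Lemma 1 would give $u=u_k=u_{k+1}$ there, contrary to A3. So $\theta$ is null on $I_k$. By cases 1 and 2 of the lemma, it is null on the whole segment.

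Conversely, suppose that a segment contains no such pair. Each $I_k$ in this segment then has at most one locking endpoint. We define $\theta$ as follows.

- If $I_k$ has a locking endpoint, take the solution pinned at that endpoint. If the other endpoint is branching, this solution is not pinned there, by A3.
- If $I_k$ has no locking endpoint, take any non-null solution that is not pinned at a branching endpoint. At most two solutions of (5) are excluded.
- Outside the segment, take $\theta=0$.

The rules of Lemma 1 hold at every crossing, so $\theta$ is an ambiguity. It is nonzero throughout the segment, except at branching endpoints. The last assertion follows by continuity of ambiguities. $\square$

The first corollary shows that the condition of [5] on the reference is also exactly what one axis needs, provided that the body moves suitably. The second shows what cannot be improved. Both are proved in the appendix.

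**Corollary 1.** The regular motions, and the regular distinguishable motions, form open sets of smooth motions. If $g$ is nonconstant, the second set is nonempty. If $g$ is constant, no motion is distinguishable. If $\dot g$ never vanishes, the regular motions are dense.

**Corollary 2.** Let $g$ be any smooth reference. Without a gyro, no motion is determined at any moment. With any two gyro axes, there are two smooth motions with the same outputs whose attitudes are at least $\pi/2$ apart at all times.

## IV. Limits on Estimation with One Gyro Axis

### A. Sharp Bounds under Measurement Noise

Fix a regular motion $R$ and a rate bound $B>\max|\omega|$. For $\varepsilon=(\varepsilon_y,\varepsilon_m)$, let $\mathcal M_\varepsilon$ be the set of motions $\bar R$ with
$$\|\bar\omega\|_\infty\le B,\qquad\|\bar y-y\|_\infty\le\varepsilon_y,\qquad\|\bar m-m\|_\infty\le\varepsilon_m.$$

An *estimator* is any map from measured signals on $[0,T]$ to an estimate of the final attitude. The *local minimax error* $\mathcal E(\varepsilon)$ is the infimum, over estimators, of the worst error in the norm $\|\cdot\|$. The worst case is taken over motions in $\mathcal M_\varepsilon$ and over errors in the two outputs bounded by $\varepsilon_y$ and $\varepsilon_m$.

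**Proposition 2.** Let $R$ be regular and determined at $T$, and let $\lambda=\lambda_N$ be its last index. Then $\lambda>-1$, and for all sufficiently small $\varepsilon_y,\varepsilon_m\ge0$,
$$\mathcal E(\varepsilon)\asymp\varepsilon_y^{\min\{1,(1+\lambda)/2\}}+\varepsilon_m^{\min\{1,\,1+\lambda\}}. \tag{13}$$
The constants depend on $R$, $g$ and $B$. The order is attained by choosing any motion with rate at most $B$ that fits the data within the noise bounds. This estimator does not use $R$ or $\lambda$.

*Proof.* By Proposition 1 the last segment contains locking crossings, so $\lambda>-1$ and $R$ is determined on $[t_N,T]$. Set
$$\mu(\varepsilon)=\sup_{\bar R\in\mathcal M_\varepsilon}\|\bar R(T)-R(T)\|.$$
The exact outputs of $R$ are admissible noisy outputs of every motion in $\mathcal M_\varepsilon$, so $\mathcal E\ge\mu/2$. The estimator in the statement selects a motion in $\mathcal M_{3\varepsilon}$, so its error is at most $2\mu(3\varepsilon)$. It is therefore enough to prove (13) for $\mu$.

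Put $s=t-t_N$ and $S=T-t_N$. Then $|p|\asymp s$ on $[0,S]$.

*Step 1: A perturbed Riccati equation.* Consider motions in $\mathcal M_{\varepsilon}$ along a sequence $\varepsilon\to0$. A subsequence converges uniformly, and its angular velocities converge weak-$*$. The limit has the same outputs as $R$, so it equals $R$ on $[t_N,T]$. Hence $E=\bar RR^\top$ tends to $I_3$ on $[t_N,T]$ as $\varepsilon\to0$, uniformly over $\bar R\in\mathcal M_\varepsilon$.

For small $\varepsilon$ we may thus write $E=(I_3+x_\times)(I_3-x_\times)^{-1}$ on that interval, with $|x|\le1$ and $|\dot x|\le C$. In these Rodrigues coordinates [19],
$$\Xi=\frac{2(\dot x-x\times\dot x)}{1+|x|^2},\qquad |E^\top g-g|=\frac{2|x\times g|}{\sqrt{1+|x|^2}}.$$
Decompose $x=wg+n$ with $n\perp g$. By (6), $|n|\le\varepsilon_y$ and $|a^\top(\dot x-x\times\dot x)|\le\varepsilon_m$. Expanding the latter expression gives
$$a^\top(\dot x-x\times\dot x)=p\dot w+qw-rw^2+b^\top\dot n-a^\top(n\times\dot x),$$
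where $b=a-w\,a\times g$ satisfies $|b|+|\dot b|\le C$. With $\nu=-b^\top n$ and $\tilde q=q-rw$, we obtain
$$p\dot w+\tilde q\,w=\dot\nu+\rho,\qquad|\nu|\le C\varepsilon_y,\quad|\rho|\le C(\varepsilon_y+\varepsilon_m). \tag{14}$$

*Step 2: The error near the crossing.* Let $\delta=\sqrt{\varepsilon_y}+\varepsilon_m$. The case $\delta=0$ is trivial, so assume $\delta>0$. Integrating (14) over $[0,\delta]$ and using $|\dot w|\le C$ yields
$$\Big|\int_0^\delta\tilde q\,w\,ds\Big|\le C\delta^2.$$
By A2, $q(t_N)\ne0$. For small $\varepsilon$, the function $\tilde q$ is therefore bounded away from zero on $[0,\delta]$. So $|w|\le C\delta$ at some point of this interval, and then on all of it.

*Step 3: The upper bound.* On $[\delta,S]$ put $\zeta=w-\nu/p$. Then $|\zeta(\delta)|\le C\delta$ and
$$\dot\zeta=-\frac{\tilde q}{p}\zeta+\frac\rho p+\frac{\nu(\dot p-\tilde q)}{p^2},\qquad \frac{\tilde q}{p}=\frac\lambda s+O(1)+O\Big(\frac{|w|}{s}\Big).$$
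Let $W(s)=\int_\delta^s|w(\sigma)|\sigma^{-1}d\sigma$. As long as $W(s)\le1$, the transition function of this equation from $\sigma$ to $s$ is at most $C(\sigma/s)^\lambda$. Consequently,
$$|\zeta(s)|\le Cs^{-\lambda}\Big(\delta^{1+\lambda}+\int_\delta^s\big(\varepsilon_m\sigma^{\lambda-1}+\varepsilon_y\sigma^{\lambda-2}\big)d\sigma\Big).$$
Since $\lambda\notin\{0,1\}$, $\varepsilon_m\le\delta$ and $\varepsilon_y\le\delta^2$, it follows that
$$|w(s)|\le C\big(\delta^{1+\lambda}s^{-\lambda}+\varepsilon_m+\varepsilon_y/s\big). \tag{15}$$

In turn, (15) gives $W(s)\le C(\delta^{1+\lambda}+\delta\log(1/\delta))$. This is below $1/2$ for small $\delta$, because $\lambda>-1$. So $W$ never reaches $1$, and (15) holds up to $s=S$. Together with $|n|\le\varepsilon_y$, this gives
$$\mu\le C(\delta^{1+\lambda}+\varepsilon_m+\varepsilon_y),$$
which is the upper bound in (13).

*Step 4: The lower bound.* For a small constant $\kappa>0$, the motions $R\exp(\varepsilon_ye_\times)$ and $\exp(\kappa\varepsilon_mg_\times)R$ belong to $\mathcal M_\varepsilon$. Thus $\mu\ge c(\varepsilon_y+\varepsilon_m)$, which settles the case $\lambda>1$.

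Now let $\lambda<1$, let $0<\kappa\le1$, and let $\delta>0$ be a small free parameter. With $h$ from (9), define on $[\delta,S]$
$$w_0=\Big(u_N+\frac{h}{\kappa\delta^{1+\lambda}}\Big)^{-1}.$$
The second term in the bracket dominates, because $\delta^{1+\lambda}s^{-\lambda}\le C(\delta+\delta^{1+\lambda})$. Hence $w_0\asymp\kappa\delta^{1+\lambda}s^{-\lambda}$, with constants independent of $\kappa$ and $\delta$. By (5), $p\dot w_0+qw_0-rw_0^2=0$, and so $|\dot w_0|\le Cw_0/s\le C\kappa$.

Take a smooth cutoff $\chi$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put
$$w=\chi(s/\delta)\,w_0,\qquad\theta=2\arctan w,\qquad\bar R=\exp(\theta g_\times)R,$$
with $w=0$ for $s\le\delta$. Then $\bar y=y$ and $|\bar\omega-\omega|\le C\kappa$. By (8), $\bar m-m$ vanishes outside $s\in[\delta,2\delta]$ and is at most $C\kappa\delta$ in absolute value. On the other hand,
$$\|\bar R(T)-R(T)\|\ge c\kappa\delta^{1+\lambda}.$$
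Fixing $\kappa$ small and taking $\delta=\varepsilon_m$ proves $\mu\ge c\varepsilon_m^{1+\lambda}$.

Finally, we move the discrepancy from the gyro to the vector. Define
$$\beta(t)=\int_0^t(\bar m-m),\qquad\tilde R=\bar R\exp(-\beta e_\times).$$
The angular velocity of $\tilde R$ is $\exp(\beta e_\times)\bar\omega-\dot\beta e$. Its norm is at most $B$ for small $\kappa$, and its gyro output is exactly $m$. Also $|\tilde y-y|\le|\beta|\le C\kappa\delta^2$. Taking $\delta=\sqrt{\varepsilon_y}$ gives $\tilde R\in\mathcal M_\varepsilon$ and
$$\|\tilde R(T)-R(T)\|\ge c\kappa\delta^{1+\lambda}-C\kappa\delta^2.$$
Since $\lambda<1$, this proves $\mu\ge c\varepsilon_y^{(1+\lambda)/2}$. $\square$

**Remark 1.** With three axes the error is at most linear in the noise: one transports two non-collinear measurements to a common moment and applies [1]. With one axis, the final attitude cannot be estimated with an error linear in the vector noise whenever the last crossing is locking. Earlier crossings do not improve the exponent.

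### B. Nonexistence of Smooth Observers

Consider an observer of arbitrary finite order $d$,
$$\dot z=f(t,z,y,m),\qquad\hat R=\Lambda(t,z,y,m),\qquad z\in\mathbb R^d. \tag{16}$$
The initial state may be any function of $(y(0),m(0))$. The map $\Lambda$ may be discontinuous, and both maps may use the reference through their dependence on $t$. We assume that $f$ is smooth for $t\in[0,T]$, and that solutions exist and are unique for the motions considered.

**Proposition 3.** Let $R$ be regular and distinguishable, and let $\mathcal U$ be any neighborhood of $R$ among smooth motions. For every observer (16), there are regular distinguishable motions $R_1,R_2\in\mathcal U$ with
$$y_1\equiv y_2,\quad m_1(T)=m_2(T),\quad z_1(T)=z_2(T),\quad R_1(T)\ne R_2(T).$$
Hence the estimate at $T$ is wrong for at least one of them. If the body and the reference stay at rest after $T$, the estimate fails to converge for at least one of them. If the last crossing of $R$ is locking, it suffices that $f$ be $C^1$.

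*Proof.* Let $V$ be the space of smooth real functions on $[0,T]$ with $\theta(0)=\dot\theta(0)=0$. The motions $R_\theta=\exp(\theta g_\times)R$, $\theta\in V$, share the signals $y$ and $p$ and the initial observer state. For $R_\theta$, the coefficient $q$ becomes $q_\theta=q\cos\theta-r\sin\theta$.

By Corollary 1, there is an open neighborhood $\Theta$ of $0$ in $V$ on which $R_\theta$ is regular, distinguishable and in $\mathcal U$. We may also require that $|\theta(T)|<\pi$ and that the locking crossings of $R$ remain locking.

Define $F(\theta)=(z_\theta(T),m_\theta(T))\in\mathbb R^{d+1}$ on $\Theta$. This map is $C^1$ on every finite-dimensional affine slice. By (8), its derivative in a direction $\eta\in V$ is
$$dF(\theta)\eta=\Big(\int_0^T\Psi(T,t)\,\partial_mf\;L\eta\,dt,\ \ L\eta(T)\Big),\qquad L\eta=p\dot\eta+q_\theta\eta.$$
Here $\Psi$ is the transition matrix of $\partial_zf$, and the partial derivatives are evaluated along the trajectory.

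Suppose that $F(\theta)=F(\theta')$ always implies $\theta(T)=\theta'(T)$. Choose $\theta^*\in\Theta$ at which $dF$ has maximal rank $j$, and directions $\eta_1,\dots,\eta_j$ with independent images. Let $\eta\ne0$ lie in the kernel of $dF(\theta^*)$.

On the slice $\theta^*+\mathrm{span}(\eta,\eta_1,\dots,\eta_j)$, the rank of $F$ equals $j$ near $\theta^*$. By the constant rank theorem, the level set through $\theta^*$ is locally a curve tangent to $\eta$. Since $\theta(T)$ is constant on it, $\eta(T)=0$.

The functional $\eta\mapsto\eta(T)$ therefore factors through $dF(\theta^*)$. That is, for a constant $c_0$ and a smooth function $K$,
$$\eta(T)=\int_0^TK\,L\eta\,dt+c_0\,L\eta(T)\qquad\text{for all }\eta\in V, \tag{17}$$
with $L$ taken at $\theta^*$.

Testing (17) with functions compactly supported in $(0,T)$ gives $\frac{d}{dt}(pK)=q_{\theta^*}K$. Consider either side of a crossing of $R_{\theta^*}$ with index $\lambda^*$. By (9), either $K$ vanishes on the whole adjacent interval, or
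$$|K|\asymp|s|^{\lambda^*-1}\quad\text{near the crossing}. \tag{18}$$

Since $K$ is bounded, it vanishes on both intervals adjacent to a locking crossing, and such a crossing exists by Proposition 1. If a smooth $K$ vanishes on one side of any crossing, all its derivatives vanish there, which excludes (18) on the other side. Hence $K=0$ on $I_N$. If the last crossing is locking, this conclusion needs only the continuity of $K$, and thus only $f\in C^1$.

Now choose $\eta$ supported in $I_N$ with $\eta(T)=1$ and $L\eta(T)=0$. This is possible because $p(T)\ne0$. Then (17) reads $1=0$, a contradiction. So the required pair exists.

If the body and the reference stay at rest after $T$, the two observers receive the same data from the same state. Their estimates coincide for all later times, while the two attitudes are distinct constants. $\square$

**Remark 2.** The motions extended by rest are still distinguishable, since an ambiguity satisfies $p(T)\dot\theta=0$ after $T$. The failure is therefore due to the observer. Because $y$ is fixed throughout the proof, supplying the observer with exact derivatives of $y$ does not help.

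## V. Discussions

**Remark 3** (*Recognizing a locking crossing*). At a crossing, $a\perp g$, so $q^2+r^2=|\dot g|^2$. The identity $R^\top\dot g=\dot y+\omega\times y$ gives $r=m+e^\top(y\times\dot y)$ there. Hence
$$\lambda_k^2=\left.\frac{|\dot g|^2-\big(m+e^\top(y\times\dot y)\big)^2}{(e^\top\dot y)^2}\right|_{t=t_k}.$$
Whether a crossing is locking can thus be read from the exact data. A sufficient condition is $|e^\top\dot y|>|\dot g|$, which says that the measured vector crosses the plane faster than the reference moves.

**Remark 4** (*Unbounded rates*). Suppose that competitors need only be absolutely continuous with $\bar\omega\in L^\alpha$, where $1\le\alpha<\infty$. The expression in (12) belongs to $L^\alpha$ exactly when $|\lambda|>1-1/\alpha$. Call a crossing locking if $|\lambda|\le1-1/\alpha$, and otherwise neutral or branching according as $\lambda$ is positive or negative. Proposition 1 then holds with the same proof. For $\alpha=1$ no regular motion is distinguishable, so some restriction on the rates beyond integrability is necessary.

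**Remark 5** (*Scope*). We do not classify motions that violate A1–A3, and the constants in (13) are not uniform over motions. The estimator of Proposition 2 stores the data and is not recursive. Proposition 3 does not exclude observers with resets or singular gains, approximate estimation, or asymptotic convergence when crossings recur forever.

## VI. Examples

**Example 1.** Let $g=(\cos t,\sin t,0)^\top$ on $[0,2\pi]$. For a parameter $\ell\notin\{0,1\}$, take any smooth motion whose gyro axis $a$ is the unit vector along
$$\cos t\;g-\ell\sin t\;\dot g+g\times\dot g.$$
Up to a positive factor, $(p,q,r)=(\cos t,-\ell\sin t,1)$. The crossings are $\pi/2$ and $3\pi/2$, and both have index $\ell$.

To check A3 for $\ell<1$, put $s=t-\pi/2$ and $v=u+\ell^{-1}\cos s$. Equation (5) becomes
$$\sin s\;\dot v=\ell\cos s\;v+(1-\ell^{-1})\sin^2s.$$
A solution smooth on $[0,\pi]$ would vanish at both ends, and would satisfy
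$$0=\big[v\,(\sin s)^{-\ell}\big]_0^\pi=(1-\ell^{-1})\int_0^\pi(\sin s)^{1-\ell}ds\ne0.$$
So the motion is regular.

By Proposition 1, it is distinguishable exactly when $|\ell|<1$, although the reference is the same for all $\ell$. In that range, the minimax error under vector noise alone has order $\varepsilon_y^{(1+\ell)/2}$. Every exponent in $(0,1)$ other than $1/2$ therefore occurs.

**Example 2.** Delete the term $g\times\dot g$ in Example 1, and keep $0<|\ell|<1$. Both crossings are still locking. However, $r\equiv0$, so $\theta\equiv\pi$ is an ambiguity. Thus A3 cannot be omitted from Proposition 1.

## VII. Concluding Remarks

We have determined how much of the single vector theory of [5] survives the loss of gyro axes. For regular motions, a necessary and sufficient condition survives with one axis, and it again involves two moments, now two consecutive locking crossings in each segment. The accuracy is governed by the last crossing and can be Hölder with any small exponent. The passage from distinguishability to a smooth convergent observer does not survive. It remains open whether a finite-dimensional hybrid observer can attain the rates (13).

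## Appendix

### Proof of Corollary 1

Simple crossings and their indices depend continuously on the smooth motion. By (11), so does the value of $u_k$ at a fixed point of an adjacent interval. Since A3 says that $u_k\ne u_{k+1}$ on $I_k$, regularity is an open condition.

Under a small perturbation, the only possible change of type is that a crossing of index $-1$ becomes locking. This merges two segments and preserves the condition of Proposition 1. Hence the regular distinguishable motions also form an open set.

If $g$ is constant, every constant $\theta$ is an ambiguity. For the remaining claims we use two observations.

First, where $\dot g\ne0$, any smooth nonvanishing triple $(p,q,r)$ is realized up to a positive factor by normalizing
$$pg+\big(q\dot g+r\,g\times\dot g\big)/|\dot g|^2$$
to a unit vector $a$. The factor does not affect the crossings, the indices or (5). Any smooth unit curve $a$ equals $Re$ for the motion defined by $\dot R=(a\times\dot a)_\times R$ and any $R(0)$ with $R(0)e=a(0)$. A small change of $a$ is realized by a small change of a given motion, by applying the shortest rotation from the old axis to the new one.

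Second, suppose that $\lambda_k,\lambda_{k+1}<1$, and add to $r$ a nonzero bump $\gamma\ge0$ supported inside $I_k$. This changes neither $u_k$ near $t_k$ nor $u_{k+1}$ near $t_{k+1}$. By variation of constants, it changes the constant $(u_{k+1}-u_k)/h$ on $I_k$ by $\int\gamma/(ph)\ne0$. So an arbitrarily small bump enforces A3 on $I_k$, without affecting the other intervals.

If $g$ is nonconstant, choose an interval on which $\dot g\ne0$. Let $p$ equal $1$ outside a compact subinterval and have exactly two zeros, both simple. Put $q=\dot p/2$, let $r$ be a bump between the zeros, and take $a=g$ outside the subinterval. The resulting motion is regular with two crossings of index $1/2$, and hence distinguishable.

Finally, suppose that $\dot g$ never vanishes, and start from any smooth motion. By Sard's theorem, adding a suitable small constant to $p$ gives A1. Adding a suitable small constant to $q$ gives A2. Small bumps in $r$ then give A3. This proves density. $\square$

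### Proof of Corollary 2

Without a gyro, $\exp(\theta g_\times)R$ has the same output as $R$ for every constant $\theta$.

With two axes, let $e_0$ be a unit body vector orthogonal to both. Take $\theta=\pi/2+\pi t/T$. The vector $\Xi$ in (7) never vanishes, because $g^\top\Xi=\pi/T$. Choose a smooth motion with $Re_0=\Xi/|\Xi|$, as in the preceding proof, and put $\bar R=\exp(\theta g_\times)R$.

By (6), $\bar y=y$ and $\bar\omega-\omega=|\Xi|e_0$, so both gyro outputs agree. Since $\theta\in[\pi/2,3\pi/2]$, the two attitudes are always at least $\pi/2$ apart. $\square$
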